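\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label={\arabic*)},itemsep=0ex}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\T}{\mathsf T}
\newcommand{\K}{\mathsf K}
\newcommand{\Hinf}{\mathcal H_\infty}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\bR}{\mathbb R}
\newcommand{\bC}{\mathbb C}
\DeclareMathOperator{\tr}{tr}
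\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\re}{Re}

\title{\bf One Idle State Generically Removes Spurious Local Minima in $\Hinf$ Output-Feedback Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\Hinf$ control with dynamic output feedback, a Clarke stationary policy is known to be globally optimal if it has full order and is \emph{non-degenerate}. This paper gives a local characterization of global optimality that needs neither hypothesis. Fix any plant, and choose the state and disturbance weights outside a proper algebraic set. We prove that a stabilizing policy of any order is globally optimal if and only if it is a local minimum after one decoupled stable state is appended. It follows that, for such weights, a single-input single-output plant of order $n$ has no spurious local minimum at any policy order $q\ge n-1$. The restrictions in these statements are necessary. Exceptional weights exist, and for every other pair of input and output dimensions an open set of plants has spurious local minima at all policy orders. The proofs rest on the Lagrange multiplier of the bounded real inequality, which we show to be generically unique.
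\end{abstract}

\section{Introduction}

Local search over controller parameters is an established way to design $\Hinf$ controllers \cite{AN,HIFOO}, and it is also the form in which robust control enters reinforcement learning. The cost is nonconvex and nonsmooth, so one would like to know when a point where the search stops is globally optimal. Under state feedback, every Clarke stationary point is \cite{GH}. Under output feedback, Tang and Zheng \cite{TZ} and Zheng, Pai and Tang \cite[Theorem 5.2]{ZPT1}, \cite{ZPT2} proved the same for \emph{non-degenerate} policies. These are the full-order policies whose cost is certified by a Lyapunov matrix with an invertible off-diagonal block. The paper \cite{ZPT1} has a parallel theorem for linear quadratic Gaussian (LQG) control.

For local minima of the LQG cost, Zheng and Tang \cite{ZT} have since removed non-degeneracy. They show that every full-order local minimum is global. They also show that a policy of any order is optimal if it is a local minimum after a decoupled state is appended. For $\Hinf$ control, the published guarantees that we know, including the recent quantitative ones in \cite{SJ}, still assume non-degeneracy. The restriction matters, since even the optimal controller of a first-order plant can be degenerate in all of its full-order realizations \cite[Example 5.3]{ZPT1}.

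The LQG proof uses the Hessian and does not carry over. The $\Hinf$ cost is a maximum over disturbances, and different perturbations of a policy may be blocked by different worst-case disturbances. When the closed-loop gain is constant in frequency, there is a continuum of them. We determine which of the two LQG statements survive.

\subsection{Our contributions}

We call a block of controller states \emph{idle} if it is decoupled from the measurement, the control input and the other controller states.

\begin{enumerate}
\item \textbf{A local characterization of global optimality.} For every plant and generic weights $(Q,W)$, every local minimum with an idle block is optimal among policies of all orders (Theorem~\ref{thm:main}). There is no assumption on the order, on minimality, on the rank of a certificate, or on the number of inputs and outputs. Appending one idle state to a suboptimal policy, with any but finitely many poles, gives a point from which the cost decreases at least quadratically.

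\item \textbf{No spurious local minima for scalar channels.} With one input, one output and generic weights, every local minimum of order $q\ge n-1$ is global (Theorem~\ref{thm:siso}). On the way, we prove the optimality assertion of \cite[Conjecture 5.1]{ZPT1} for every plant with one input or one output (Theorem~\ref{thm:minimal}).

\item \textbf{Sharpness.} Both results fail for some exceptional weights. Moreover, for all input and output dimensions $(m,p)\ne(1,1)$, an open set of plants has spurious local minima at every order (Theorem~\ref{thm:spurious}). Thus $(1,1)$ is the only pair for which the full-order landscape is generically free of spurious local minima for all $n$.
\end{enumerate}

The proofs use a sign test on the multiplier of the bounded real inequality (Theorem~\ref{thm:sign}). The test is valid for all weights, and \cite[Theorem 5.2]{ZPT1} is a special case in which the tested matrix is zero.

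\subsection{Related work}

\paragraph{Landscapes of LQG control.} Minimal full-order stationary points are optimal \cite{ZTL}. Appended decoupled states were used to escape saddles in \cite{ZSFL}, and a frequency-domain optimality condition was given in \cite{LLNZ}. The closest work to ours is \cite{ZT}. Theorem~\ref{thm:main} is modeled on its Corollary 3.1 and Theorem 3.3. We also borrow from it the use of the Kalman decomposition and the device of varying a hidden pole.

\paragraph{Landscapes of robust control.} Besides the papers above, \cite{HZ} studies the connectivity of sublevel sets, and \cite{PWTZ} treats mixed $\mathcal H_2/\Hinf$ control. Our sign test uses the Riccati inequalities of \cite{GA,IS}. Our multipliers are the dual variables of \cite{BV}, subject to an orthogonality condition like the one behind the optimal projection equations \cite{HB}. Flat gain and winding numbers, which appear in our examples, are classical tools in $\Hinf$ optimization \cite{HM}.

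\paragraph{Low-rank and generic optimization.} Burer and Monteiro \cite{BM} certify a factorized solution of a semidefinite program by appending a zero column and using uniqueness of the multiplier. Our argument follows that pattern, but the appended state has dynamics, so only certain couplings can be tested. Generic uniqueness of multipliers is known when all constraints may be perturbed \cite{SR,DIL}. We use the same semialgebraic tools while perturbing only two weights.

\subsection{Paper outline}

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:mult} introduces multipliers. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:concl} concludes. The longer proofs are in Appendix~\ref{app}.

\paragraph{Notations.} We write $(x;\xi)$ for vertical stacking, $|\cdot|$ for the Euclidean or Frobenius norm, and ${}^*$ for the conjugate transpose. Stable means Hurwitz. For a subspace $\cU\subseteq\bR^k$, $\Sym(\cU)$ is the space of symmetric matrices with range in $\cU$.

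\section{Problem Statement}\label{sec:problem}

We use the setting of \cite{ZPT1}. The plant is
\[
\dot x=Ax+Bu+W^{1/2}w,\qquad y=Cx+V^{1/2}v,\qquad z=(Q^{1/2}x;R^{1/2}u),
\]
with $x\in\bR^n$, $u\in\bR^m$, $y\in\bR^p$ and disturbance $d=(w;v)$. The following holds throughout.

\begin{assumption}\label{ass}
$Q,W\succeq0$ and $R,V\succ0$. The pairs $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(C,A)$ and $(Q^{1/2},A)$ are observable.
\end{assumption}

A policy of order $q\ge0$ is a system
\[
\begin{bmatrix}u\\ \dot\xi\end{bmatrix}=\K\begin{bmatrix}y\\ \xi\end{bmatrix},\qquad
\K=\begin{bmatrix}D_\K&C_\K\\ B_\K&A_\K\end{bmatrix}\in\bR^{(m+q)\times(p+q)}.
\]
It is \emph{minimal} if it is controllable and observable. Let $\cC_q$ be the open set of internally stabilizing policies of order $q$. Let $J(\K)$ be the $\Hinf$ norm of the closed loop from $d$ to $z$, and put
\[
J^\star=\inf_{q\ge0}\ \inf_{\K\in\cC_q}J(\K).
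\]
A policy is \emph{globally optimal} if its cost is $J^\star$. A local minimum of $J$ on $\cC_q$ is \emph{spurious} if it is not globally optimal. We write $\K\oplus\Lambda=\diag(\K,\Lambda)$. A policy \emph{has an idle block} if a similarity transformation, that is, a change of the coordinates $\xi$, brings it to this form with $\Lambda$ of size at least one.

The function $J$ is locally Lipschitz and subdifferentially regular \cite[Lemma 5.1]{ZPT1}. Hence $\K$ is Clarke stationary exactly when all directional derivatives of $J$ at $\K$ are nonnegative. Similarity transformations preserve stationarity and local minimality. A policy that is close enough to a local minimum and has the same cost is again a local minimum. By rescaling $u$ and $y$, we take $R=I$ and $V=I$ in all calculations.

\section{Nonstrict LMIs and Their Multipliers}\label{sec:mult}

\subsection{Multipliers of the bounded real inequality}

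Fix a policy $\K$, a number $\gamma>0$, and a symmetric matrix $P$ of size $n+q$ with blocks $P_{ij}$. We define the following linear functions of $\zeta=(x;\xi;w;v)$, in which the dots are only labels:
\begin{gather*}
y=Cx+v,\quad a=(y;\xi),\quad (u;\dot\xi)=\K a,\quad \dot x=Ax+Bu+W^{1/2}w,\quad \chi=(x;\xi),\quad \dot\chi=(\dot x;\dot\xi),\\
(\psi;\rho)=P\chi,\quad (\dot\psi;\dot\rho)=P\dot\chi,\quad \eta=\gamma v,\quad g=B^\T\psi+u/\gamma,\quad b=(g;\rho).
\end{gather*}
Consider the quadratic form, which we identify with its matrix,
\[
\cL(\zeta)=2\chi^\T P\dot\chi+\gamma^{-1}|z|^2-\gamma|d|^2 .
\]
By a Schur complement, $\cL\preceq0$ is the nonstrict linear matrix inequality (LMI) of the bounded real lemma. We need that lemma in the following form.

\begin{lemma}[{\cite[Lemma 3.2 and Appendix A.5]{ZPT1}}]\label{lem:brl}
Let $\K\in\cC_q$. If $\cL\preceq0$ for some symmetric $P$, then $J(\K)\le\gamma$. If $J(\K)<\gamma$, then $\cL\prec0$ for some $P\succ0$. If $\K$ is minimal and $\gamma=J(\K)$, then $\cL\preceq0$ for some $P\succ0$.
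\end{lemma}

In this notation, $\K\in\cC_n$ is non-degenerate if $\cL\preceq0$ at $\gamma=J(\K)$ for some $P\succ0$ with $P_{12}$ invertible. The variation of $\cL$ with respect to $(\K,P)$ is
\begin{equation}\label{eq:var}
2b^\T\,\delta\K\,a+2\chi^\T\,\delta P\,\dot\chi .
\end{equation}
Differentiating in $\zeta$ shows that $\zeta\in\ker\cL$ exactly when $w=W^{1/2}\psi/\gamma$ and the second line below holds. The first line then repeats the definitions.
\begin{equation}\label{eq:ham}
\begin{aligned}
\dot x&=Ax+Bu+W\psi/\gamma,& y&=Cx+\eta/\gamma,& (u;\dot\xi)&=\K a,\\
-\dot\psi&=A^\T\psi+C^\T\eta+Qx/\gamma,\quad& g&=B^\T\psi+u/\gamma,\quad& (\eta;-\dot\rho)&=\K^\T b.
\end{aligned}
\end{equation}

\begin{definition}
Suppose that $\cL\preceq0$. Let $F$ have $k\ge1$ linearly independent columns in $\ker\cL$. We let each symbol $x,\chi,a,b,\dots$ also denote the matrix obtained by applying it to the columns of $F$. We call $Z=FF^\T$ a \emph{multiplier} of $(\K,P,\gamma)$ if
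\begin{equation}\label{eq:mult}
\dot\chi\chi^\T+\chi\dot\chi^\T=0,\qquad ba^\T=0 .
\end{equation}
\end{definition}

These conditions are linear in $Z$. One may think of $Z$ as the covariance of $\zeta$ under a worst-case disturbance.

\begin{lemma}\label{lem:exist}
Let $\K\in\cC_q$ be Clarke stationary, and let $\cL\preceq0$ with $\gamma=J(\K)$ and $P$ symmetric. Then a multiplier exists.
\end{lemma}

\begin{proof}
Otherwise, by separation, some form \eqref{eq:var} is negative definite on $\ker\cL$. For a small fixed $\epsilon>0$, the inequality $\cL\preceq0$ then holds at $(\K+t\,\delta\K,\,P+t\,\delta P,\,\gamma-t\epsilon)$ for all small $t>0$. By Lemma~\ref{lem:brl}, $J$ has a negative directional derivative at $\K$.
\end{proof}

\begin{remark}[Duality]
Replace $(A,B,C,Q,W,\K,P)$ by $(A^\T,C^\T,B^\T,W,Q,\K^\T,P^{-1})$, where $P\succ0$. This transposes the closed loop, so it preserves $J$ and the strict and nonstrict LMIs. The substitution $(\chi,\dot\chi,u,y)\leftrightarrow(P\chi,-P\dot\chi,\eta,g)$ exchanges the two lines of \eqref{eq:ham}. It gives a linear bijection between the multipliers of the two problems, and it exchanges $a$ with $b$.
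\end{remark}

\subsection{A sign test for global optimality}

For $P\succ0$, put $E=-P_{22}^{-1}P_{21}$ and
\begin{gather*}
S_1=P_{11}-P_{12}P_{22}^{-1}P_{21},\qquad S_2=P_{11},\\
A_1=A+(W/\gamma-\gamma BB^\T)S_1,\qquad A_2=A+WS_2/\gamma,\\
\Ric(S)=A^\T S+SA+(Q+SWS)/\gamma-\gamma C^\T C .
\end{gather*}
Then
\begin{equation}\label{eq:psi}
\psi-S_1x=P_{12}P_{22}^{-1}\rho,\qquad \psi-S_2x=P_{12}\xi .
\end{equation}
Substituting into \eqref{eq:ham} gives, for $\zeta\in\ker\cL$,
\begin{align}
b=0\ &\Longrightarrow\ \chi=(x;Ex),\quad \dot\chi=(A_1x;EA_1x),\quad a=(Cx;Ex),\label{eq:kerb}\\
a=0\ &\Longrightarrow\ \chi=(x;0),\quad \dot\chi=(A_2x;0),\quad \Ric(S_2)x=0 .\label{eq:kera}
\end{align}
In both cases $x$ determines $\zeta$. Hence, for any multiplier, the matrix $x$ is injective on $\ker a$ and on $\ker b$.

A \emph{splitting} of a multiplier is an orthogonal projection $\Pi$ on $\bR^k$ with $a\Pi=0$ and $b(I-\Pi)=0$. One exists because $ba^\T=0$. Its \emph{coupling matrix} is
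\[
M=\dot x\Pi x^\T+x\Pi\dot x^\T .
\]
By \eqref{eq:kera} and \eqref{eq:mult},
\begin{equation}\label{eq:M}
\diag(M,0)=\dot\chi\Pi\chi^\T+\chi\Pi\dot\chi^\T=-\dot\chi(I-\Pi)\chi^\T-\chi(I-\Pi)\dot\chi^\T .
\end{equation}
By \eqref{eq:kerb}, the matrix $[P_{21}\ P_{22}]$ annihilates the last expression. Therefore
\begin{equation}\label{eq:PM}
P_{21}M=0,\qquad MS_1=MS_2 .
\end{equation}

\begin{theorem}\label{thm:sign}
Let $\K\in\cC_q$, and let $\cL\preceq0$ with $\gamma=J(\K)$ and $P\succ0$. If some multiplier has a splitting with $M\succeq0$, then $\K$ is globally optimal.
\end{theorem}

\begin{proof}
Suppose that a policy of some order has cost less than $\gamma$, and let $\hat P\succ0$ solve its strict LMI. Put $\hat S=\hat P_{11}$ and $\hat X=(\hat P^{-1})_{11}\succeq\hat S^{-1}$. Evaluating its quadratic form at $\xi=0$, $v=-Cx$, $w=W^{1/2}\hat Sx/\gamma$ gives $\Ric(\hat S)\prec0$. Since $W\succeq0$,
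\[
\Ric(\hat S)\succeq\Ric(S_2)+A_2^\T(\hat S-S_2)+(\hat S-S_2)A_2 .
\]
Take the trace against $x\Pi x^\T$ and use \eqref{eq:kera}. We obtain $\tr M(\hat S-S_2)\le0$, strictly unless $\Pi=0$.

The dual multiplier has the splitting $I-\Pi$, whose coupling matrix is $S_2MS_2$ by \eqref{eq:M}. Hence $\tr S_2MS_2(\hat X-S_1^{-1})\le0$, strictly unless $\Pi=I$. Adding the two inequalities and using \eqref{eq:PM} gives
\[
\tr M\big(\hat S-2S_2+S_2\hat XS_2\big)<0 .
\]
The matrix in parentheses dominates $(\hat S-S_2)\hat S^{-1}(\hat S-S_2)\succeq0$. This contradicts $M\succeq0$.
\end{proof}

If $P_{12}$ is invertible, then \eqref{eq:PM} forces $M=0$. So Lemma~\ref{lem:exist} and Theorem~\ref{thm:sign} contain \cite[Theorem 5.2]{ZPT1}. They also reach optimal policies that it misses.

\begin{example}
Take $A=-1$ and all other data equal to $1$, as in \cite[Example 5.3]{ZPT1}. Let $\gamma=\sqrt3-1$, $u=-\gamma y$ and $P=1$. Then $\cL=-\gamma(w-x/\gamma)^2$ and $A_2=-A_1=\gamma/2$. The columns $(x;w;v)=(1;\gamma^{-1};-1)$ and $(1;\gamma^{-1};0)$ form a multiplier. The splitting $\Pi=\diag(1,0)$ has $M=\gamma>0$.
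\end{example}

\subsection{Generic uniqueness}

\begin{theorem}\label{thm:unique}
Fix $(A,B,C,R,V)$. There is a nonzero polynomial in $(Q,W)$ with the following property. If $Q,W\succ0$ and the polynomial does not vanish, then every triple $(\K,P,\gamma)$ of any order with $P\succ0$ and $\cL\preceq0$ has at most one multiplier up to scaling.
\end{theorem}

We call such weights \emph{generic}. They form an open set of full measure among the positive definite pairs. In the proof, $xx^\T$ and $\psi\psi^\T$ appear as the sensitivities of $\gamma$ to $Q$ and $W$, which makes them generically unique. These two blocks then determine the whole multiplier. Appendix~\ref{app:unique} gives the details.

\section{Global Optimality without Non-degeneracy}\label{sec:main}

\subsection{Main technical results}

For $\lambda<0$, the \emph{input probes} and \emph{output probes} of $\K$ with pole $\lambda$ are the policies
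\[
\begin{bmatrix}\K&0\\ c&\lambda\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}\K&c\\ 0&\lambda\end{bmatrix},
\]
where $c$ is any real row or column, respectively. They have the same transfer matrix as $\K$.

\begin{theorem}[Global optimality]\label{thm:main}
Let the weights be generic. For every $q\ge0$ and $\K\in\cC_q$, the following are equivalent.
\begin{enumerate}
\item $\K$ is globally optimal.
\item $\K\oplus\Lambda$ is a local minimum of $J$ for some stable $\Lambda$ of size at least one.
\item For infinitely many $\lambda<0$, all probes of $\K$ with pole $\lambda$ are Clarke stationary.
\end{enumerate}
If these fail, then for all but finitely many $\lambda<0$ there is $\kappa>0$ such that, for all small $\epsilon>0$,
\begin{equation}\label{eq:quad}
\min_{|\K'-\K\oplus\lambda|\le\epsilon}J(\K')\le J(\K)-\kappa\epsilon^2 .
\end{equation}
\end{theorem}

The proof also needs probes with a nonreal pole, $\re\lambda<0$. In that case an input probe appends $\dot\xi_0=\lambda\xi_0+c\,(y;\xi)$, where $c$ is complex and $\xi_0\in\bC$ counts as two real states. An output probe is the transpose of an input probe of $\K^\T$. For real or nonreal $\lambda$, let $\K\oplus\Lambda_\lambda$ denote the input probe with $c=0$. We say that $\K$ \emph{passes} $\lambda$ if all its probes with pole $\lambda$ are Clarke stationary. The following proposition does not assume generic weights.

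\begin{proposition}\label{prop:probe}
Let $\K\in\cC_q$, and let $\cL\preceq0$ with $\gamma=J(\K)$ and $P\succ0$. Suppose that there is exactly one multiplier up to scaling, and that $\K$ passes infinitely many poles. Then $\K$ is globally optimal.
\end{proposition}

The difficulty is that the multiplier does not determine the correlations of a general probe state. We therefore begin with probes whose state copies a linear function of $\chi$. They produce an invariant subspace of $A_1$ and one of $A_2$. A dimension count then gives a splitting with $\rank M\le1$, and one more probe fixes the sign of $M$. The proof is in Appendix~\ref{app:probe}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly 1) implies 2) and 3).

Assume 2). After a small perturbation of $\Lambda$ and a similarity, we may suppose that $\Lambda=\diag(\Lambda_{\lambda_0},\Lambda')$. Keeping the block $\Lambda'$ idle, we see that $\K\oplus\Lambda_{\lambda_0}$ is a local minimum. So is every probe with small $c$ and with $\lambda$ near $\lambda_0$, where $\lambda$ is real if $\lambda_0$ is. Rescaling $\xi_0$ removes the restriction on $c$. Thus under either 2) or 3), $\K$ passes infinitely many poles.

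Put $\K$ in Kalman form with state $(\xi_{\rm o};\xi_{\rm m};\xi_{\rm u})$. Here $\xi_{\rm o}$ influences only itself, $\xi_{\rm u}$ is autonomous, and $\xi_{\rm m}$ is the state of a minimal realization $\K_0$. Any policy with state $(\xi_{\rm m};\xi_0)$ extends to one with state $(\xi;\xi_0)$: take the missing entries from $\K$, or set them to zero if they involve $\xi_0$. This affine map preserves transfer matrices and sends probes of $\K_0$ to probes of $\K$. Comparing directional derivatives, we find that $\K_0$ passes every pole that $\K$ passes. In particular, $\K_0$ is Clarke stationary. By Lemmas~\ref{lem:brl} and~\ref{lem:exist} and Theorem~\ref{thm:unique}, Proposition~\ref{prop:probe} applies to $\K_0$. This proves 1).

If 3) fails, then for all but finitely many $\lambda<0$ some probe $\K'$ is not stationary. So there are $\Delta$ and $\kappa'>0$ with $J(\K'+t\Delta)\le J(\K)-\kappa't$ for small $t>0$. Multiply the last state by $t^{1/2}$ for an input probe, or by $t^{-1/2}$ for an output probe. The resulting policy is within $O(t^{1/2})$ of $\K\oplus\lambda$, which gives \eqref{eq:quad}.
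\end{proof}

\subsection{Plants with one input or one output}

For these plants, minimal policies need no genericity. The case $q=n$ of the next theorem is the optimality assertion of \cite[Conjecture 5.1]{ZPT1}. We make no claim about its non-degeneracy assertion. The proof is in Appendix~\ref{app:minimal}.

\begin{theorem}\label{thm:minimal}
Let $\K\in\cC_q$ be minimal and Clarke stationary. Suppose that $\min\{m,p\}=1$ and $q\ge n$, or that $m=p=1$ and $q\ge n-1$. Then $\K$ is globally optimal.
\end{theorem}

Together with Theorem~\ref{thm:main}, this settles the case of scalar channels.

\begin{theorem}[No spurious local minima]\label{thm:siso}
Let $m=p=1$, and let the weights be generic. Then every non-minimal local minimum, of any order, is globally optimal. For $q\ge n-1$, every local minimum of $J$ on $\cC_q$ is globally optimal.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:minimal}, it suffices to treat a non-minimal local minimum $\K$. In its Kalman form, slightly perturb the diagonal blocks of $\xi_{\rm o}$ and $\xi_{\rm u}$ so that their eigenvalues are simple eigenvalues of $A_\K$. This preserves the cost, and hence local minimality. After a similarity, $\K$ is the parallel connection of a minimal realization $\K_0$ and real or complex scalar modes. A mode $\dot\xi_0=\lambda\xi_0+\beta y$ contributes $\re(\alpha\xi_0)$ to $u$. Since $\lambda$ is not a pole of the transfer function, $\alpha\beta=0$.

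Fix one such mode. The two diagonal blocks of the state matrix of $\K_0\oplus\Lambda_\lambda$ have disjoint spectra. So any policy near $\K_0\oplus\Lambda_\lambda$ is similar to the parallel connection of a policy near $\K_0$ and a mode $(\lambda',\alpha',\beta')$ near $(\lambda,0,0)$. Scalar multiplication is an open map, so some pair near $(\alpha,\beta)$ has product $\alpha'\beta'$. The same transfer function is therefore realized near $\K$. Hence $\K_0\oplus\Lambda_\lambda$ is a local minimum, and Theorem~\ref{thm:main} applies.
\end{proof}

In other dimensions, a normalization of the coordinates supplies the idle block. Call $\K$ \emph{norm-balanced} if
\begin{equation}\label{eq:bal}
A_\K A_\K^\T+B_\K B_\K^\T=A_\K^\T A_\K+C_\K^\T C_\K .
\end{equation}
This holds whenever $\K$ has the least Frobenius norm in its similarity class.

\begin{corollary}
For generic weights and any $m,p,q$, every non-minimal norm-balanced local minimum is globally optimal. If $\min\{m,p\}=1$ and $q\ge n$, every norm-balanced local minimum is globally optimal.
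\end{corollary}

\begin{proof}
Suppose that $\K$ is uncontrollable. In an orthonormal basis that starts with the controllable subspace, $(A_\K)_{21}=0$ and $(B_\K)_2=0$. The trace of the $(2,2)$ block of \eqref{eq:bal} gives $(A_\K)_{12}=0$ and $(C_\K)_2=0$. So $\K$ has an idle block. The unobservable case is dual. Now apply Theorems~\ref{thm:main} and~\ref{thm:minimal}.
\end{proof}

\subsection{Two classes of spurious local minima}

\begin{theorem}\label{thm:spurious}
Let $n=2$.
\begin{enumerate}
\item For every $(m,p)\ne(1,1)$, there is a nonempty open set of data $(A,B,C,Q,R,W,V)$ for which $J$ has a spurious local minimum on $\cC_q$ for every $q\ge0$.
\item For $m=p=1$, there are data with $Q,W\succ0$ and a static policy $D$ such that $D\oplus(-2qI_q)$ is a spurious local minimum for every $q\ge1$. For all nearby data, $J$ has a spurious local minimum on $\cC_0$.
\end{enumerate}
\end{theorem}

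Appendix~\ref{app:spurious} gives the constructions. For $q\ge1$, the policies in 1) are non-minimal. So, in contrast with LQG control \cite[Theorem 3.1]{ZT}, non-minimality cannot replace the idle block in Theorem~\ref{thm:main}. Part 1) also shows that Theorem~\ref{thm:siso} extends to no other pair $(m,p)$. Part 2) shows that both theorems need genericity, and that the order $n-1$ in Theorem~\ref{thm:siso} cannot be replaced by $n-2$.

\section{Conclusions}\label{sec:concl}

For generic weights, global optimality in $\Hinf$ output-feedback control is equivalent to local optimality with one idle state. This rules out spurious local minima at full order for plants with one input and one output. With more channels, hidden states that are coupled on one side can create spurious local minima that survive perturbations of the plant and any increase of the order. Our results do not decide whether a minimal full-order local minimum is optimal when $m,p\ge2$, although Theorem~\ref{thm:main} tests such a policy with one extra state. We have also not bounded the constant $\kappa$ in \eqref{eq:quad}, as a convergence analysis would require.

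\appendix
\numberwithin{equation}{section}

\section{Technical Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

Let $P\succ0$. If $P_{12}\nu=0$, then $\nu^\T P_{22}\xi=\nu^\T\rho$. In a multiplier $\rho\xi^\T=0$, so this row is orthogonal to itself. Thus
\begin{equation}\label{eq:hidden}
\nu^\T P_{22}\xi=0\qquad\text{for all }\nu\in\ker P_{12}.
\end{equation}
Together with $P_{12}\xi=\psi-S_2x$, this expresses $\chi$ as a linear function of $(x;\psi)$ that is the same for all multipliers.

\begin{lemma}\label{lem:blocks}
Two multipliers of $(\K,P,\gamma)$ with the same $xx^\T$ and the same $\psi\psi^\T$ are equal.
\end{lemma}

\begin{proof}
Let $[f,h]$ denote the difference between the values of $fh^\T$ in the two multipliers. Put $T=[x,\psi]$. By \eqref{eq:psi} and $[\rho,\xi]=0$,
\[
S_1T+T^\T S_2=0,\qquad T=[x,\xi]P_{21}.
\]
The first equation and its transpose give $T=NTN$, where $N=S_1^{-1}S_2$ is diagonalizable with eigenvalues at least $1$. Let $Nt=\sigma t$. If $\sigma>1$, then $(I-\sigma N)Tt=0$ gives $Tt=0$. If $\sigma=1$, then $P_{21}t=0$, and again $Tt=0$. So $T=0$, and hence $[\chi,\chi]=0$.

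Next put $U=[\psi,\eta]$. The rows of $\eta$ are combinations of rows of $b$, so $\eta a^\T=0$ in each multiplier. From $[\xi,\eta]=0$ and $[y,\eta]=0$ we get
\[
[x,\eta]=S_2^{-1}U,\qquad CS_2^{-1}U=-[\eta,\eta]/\gamma .
\]
Also $[\dot\psi,\psi]$ is skew-symmetric, so by \eqref{eq:ham} the matrix $H=S_2^{-1/2}UCS_2^{-1/2}$ is skew-symmetric. Therefore
\[
-|H|^2=\tr H^2=\tr(CS_2^{-1}U)^2=\gamma^{-2}\,|[\eta,\eta]|^2 .
\]
Thus $UC=0$ and $[\eta,\eta]=0$. If $C^\T\nu=0$, then $\nu^\T\eta=\gamma\nu^\T y$ is orthogonal to itself in each multiplier, so $U\nu=0$. Hence $U=0$ and $[\chi,\eta]=0$. Since $(\chi;\eta)$ determines $\zeta\in\ker\cL$, the multipliers agree.
\end{proof}

Let $\mathcal E_q$ be the set of pairs $Q,W\succ0$ for which some triple $(\K,P,\gamma)$ of order $q$, with $P\succ0$ and $\cL\preceq0$, has two non-proportional multipliers. We do not require $\K$ to be stabilizing. This set is semialgebraic by the Tarski--Seidenberg theorem. We use three standard facts \cite{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is $C^1$ on a dense open subset. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

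Suppose that $\mathcal E_q$ has an interior point. Then on some open subset we can choose such triples as $C^1$ functions of $(Q,W)$. Fix a point of this subset and any multiplier $Z$ there, normalized by $\gamma^{-2}|z|^2+|d|^2=1$. This is possible, because $z=0$ and $d=0$ would give $x=\psi=0$ and then $F=0$.

With $Z$ fixed, the function $(Q,W)\mapsto\tr(Z\cL)$ is nonpositive and vanishes at the chosen point. Its differential there is zero. The variations of $\K$ and $P$ drop out by \eqref{eq:var} and \eqref{eq:mult}. Using $w=W^{1/2}\psi/\gamma$, we are left with
\[
\gamma\,\delta\gamma=\tr(xx^\T\delta Q)+\tr(\psi\psi^\T\delta W).
\]
The left side does not depend on $Z$. By Lemma~\ref{lem:blocks} the normalized multiplier is unique, a contradiction. So each $\mathcal E_q$ has empty interior.

Finally, a similarity brings any $P\succ0$ to the form $\diag(P',I)$, where $P'$ has size $n+\rank P_{12}$. By \eqref{eq:hidden}, the last block of $\xi$ vanishes in every multiplier. Deleting the corresponding rows and columns of $\K$ restricts $\cL$ to the subspace where this block is zero. It maps multipliers to multipliers, linearly and injectively. Hence $\mathcal E_q\subseteq\mathcal E_0\cup\dots\cup\mathcal E_n$ for all $q$, and one polynomial serves for all orders. \qed

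\subsection{Proof of Proposition~\ref{prop:probe}}\label{app:probe}

Let $Z=FF^\T$ be the multiplier. We call complex rows of length $k$ \emph{signals}, and put $\langle f,h\rangle=fh^*$. Let $\cY$ and $\cG$ be the complex row spaces of $a$ and $b$, so that $\cY\perp\cG$. A \emph{state pair} is $(f,\dot f)=(\varphi\chi,\varphi\dot\chi)$ for a complex row $\varphi$. By \eqref{eq:mult}, any two state pairs satisfy
\begin{equation}\label{eq:skew}
\langle\dot f,h\rangle+\langle f,\dot h\rangle=0 .
\end{equation}
Choose infinite sets $I_1,I_2$ of passed poles such that $\lambda\ne\bar\mu$ for all $\lambda\in I_1$ and $\mu\in I_2$. Remove from them the eigenvalues of $\pm A_1$ and $\pm A_2$.

\paragraph{Step 1 (what a probe provides).}
Let $\lambda$ be passed, and let $ca\in\cY$, with $c$ real if $\lambda$ is real. For the corresponding input probe, the matrix $\diag(P,0)$ gives the same form $\cL$, which does not depend on $\xi_0$. By Lemma~\ref{lem:exist} the probe has a multiplier. Let $F'$ consist of the rows $(x;\xi;w;v)$ of its factor. If $F'=0$, then $\dot\xi_0=\lambda\xi_0$, and \eqref{eq:skew} for the probe gives $\xi_0=0$, which is impossible. So $F'F'^\T$ is a multiplier of $(\K,P,\gamma)$, and after scaling it equals $Z$.

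The rows of $F$ span $\bC^k$. Hence $\varphi F\mapsto\varphi F'$ embeds our signals isometrically among those of the probe. In this larger space we have a state pair $(\xi_0,\dot\xi_0)$ with
\begin{equation}\label{eq:xi0}
\dot\xi_0=\lambda\xi_0+ca,\qquad \xi_0\perp\cG ,
\end{equation}
and \eqref{eq:skew} holds for all linear combinations of this pair and the old ones.

\paragraph{Step 2 (two orthogonal spaces).}
Define, with $(f,\dot f)$ and $(h,\dot h)$ ranging over the state pairs of $Z$,
\[
\cY_\lambda=\{f:\dot f-\lambda f\in\cY\},\qquad \cG_\mu=\{h:\dot h+\mu h\in\cG\},
\]
and put $\cY^+=\cY+\sum_{\lambda\in I_1}\cY_\lambda$ and $\cG^+=\cG+\sum_{\mu\in I_2}\cG_\mu$.

Let $\lambda\in I_1$ and $f\in\cY_\lambda$. If $\lambda$ is real, treat the real and imaginary parts separately. Apply Step~1 with $ca=\dot f-\lambda f$. Then $\delta=\xi_0-f$ satisfies $\dot\delta=\lambda\delta$, and \eqref{eq:skew} gives $\delta=0$. Thus $f$ is a probe state, and $\cY_\lambda\perp\cG$. By duality, the output probes give $\cG_\mu\perp\cY$ for $\mu\in I_2$.

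Now take any $\xi_0$ as in \eqref{eq:xi0} with $\lambda\in I_1$, and any $h\in\cG_\mu$ with $\mu\in I_2$. Since $ca\perp h$ and $\xi_0\perp\cG$, identity \eqref{eq:skew} reduces to $(\lambda-\bar\mu)\langle\xi_0,h\rangle=0$. We conclude that
\begin{equation}\label{eq:plus}
\xi_0\perp\cG^+\quad\text{whenever }\lambda\in I_1,\qquad\text{and}\qquad \cY^+\perp\cG^+ .
\end{equation}

\paragraph{Step 3 (invariant subspaces).}
Let $\cU_2\subseteq\ker a$ be the space of columns annihilated by $\cY^+$. A signal lies in $\cY$ exactly when it vanishes on $\ker a$. So $\cY_\lambda$ annihilates $t\in\ker a$ exactly when $\chi t\in(\dot\chi-\lambda\chi)\ker a$. By \eqref{eq:kera}, this means
\[
(A_2-\lambda I)^{-1}xt\in x(\ker a).
\]
The left side is rational in $\lambda$. Expanding at infinity, we see that the inclusion holds for all $\lambda\in I_1$ exactly when $A_2^ixt\in x(\ker a)$ for all $i\ge0$. Hence $x\cU_2$ is the largest $A_2$-invariant subspace of $x(\ker a)$.

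Likewise, let $\cU_1\subseteq\ker b$ be the space annihilated by $\cG^+$. By \eqref{eq:kerb}, $x\cU_1$ is the largest $A_1$-invariant subspace of $x(\ker b)$. Both $\cU_i$ are therefore closed under conjugation, and from now on we regard them as subspaces of $\bR^k$. The map $\chi$ is injective on each of them. By invariance and \eqref{eq:plus},
\[
\dot\chi\,\cU_i\subseteq\chi\,\cU_i\quad(i=1,2),\qquad \cU_2^\perp\subseteq\cU_1 .
\]
Let $\Pi$ be the orthogonal projection onto $\cU_2$. It is a splitting, and \eqref{eq:M} gives
\begin{equation}\label{eq:range}
\operatorname{range}\diag(M,0)\subseteq\chi\cU_1\cap\chi\cU_2 .
\end{equation}
By Theorem~\ref{thm:sign}, it remains to prove that $M\succeq0$.

\paragraph{Step 4 (a dimension count).}
Put $\ell=\dim(\chi\cU_1\cap\chi\cU_2)$ and $\ell_0=\dim(\cU_1\cap\cU_2)\le\ell$. Consider the linear map
\[
\Sym(\cU_1)+\Sym(\cU_2)\longrightarrow\Sym(\chi\cU_1)+\Sym(\chi\cU_2),\qquad T\longmapsto\dot\chi T\chi^\T+\chi T\dot\chi^\T .
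\]
The dimension of the domain exceeds that of the target by $\binom{\ell+1}{2}-\binom{\ell_0+1}{2}$. Every $T$ in the domain satisfies $bTa^\T=0$. So if $T$ is in the kernel, then $F(I+\epsilon T)F^\T$ is a multiplier for small $\epsilon$. By uniqueness, $T$ is a multiple of $I$. Hence
\[
\binom{\ell+1}{2}-\binom{\ell_0+1}{2}\le1,
\]
which leaves $\ell=\ell_0$ or $(\ell,\ell_0)=(1,0)$.

Suppose that $\ell=\ell_0$. Since $\cU_1+\cU_2=\bR^k$, we have $\rank\chi=\dim\cU_1+\dim\cU_2-\ell=k$. Thus $\dot\chi=\chi\Omega$ for a unique $\Omega$. This matrix leaves $\cU_2$ invariant, and it is skew-symmetric by \eqref{eq:mult}. So it commutes with $\Pi$, and \eqref{eq:M} gives $M=0$.

\paragraph{Step 5 (the sign in the remaining case).}
Suppose that $(\ell,\ell_0)=(1,0)$. Then $\cU_1=\cU_2^\perp$, and $\cG^+$ is the row space of $\Pi$. Choose $t_i\in\cU_i$ with $\chi t_1=\chi t_2\ne0$, and put $x_0=xt_1$. By \eqref{eq:range}, $M=\sigma x_0x_0^\T$ for a real $\sigma$.

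We have $at_1\ne0$. Otherwise injectivity of $x$ on $\ker a$ would give $t_1=t_2$, contrary to $\ell_0=0$. By \eqref{eq:kerb}, $a=a(I-\Pi)=(C;E)\,x(I-\Pi)$. So some row $c_0$ of $(C;E)$ has $c_0x_0\ne0$. The rational function $c_0(A_1-\lambda I)^{-1}x_0$ is then not identically zero. Choose $\lambda\in I_1$ where it does not vanish, and put
\[
\varphi=c_0(A_1-\lambda I)^{-1},\qquad (f,\dot f)=(\varphi x,\varphi\dot x).
\]
By \eqref{eq:kerb}, $(\dot f-\lambda f)(I-\Pi)=c_0x(I-\Pi)$, which is a row of $a$. Apply Step~1 to this row, and set $\delta_1=\xi_0-f(I-\Pi)$. By \eqref{eq:plus}, $\delta_1$ is orthogonal to $f\Pi$ and to $\dot f\Pi$. The state pair $\delta=\xi_0-f$ satisfies
\[
\delta=\delta_1-f\Pi,\qquad \dot\delta=\lambda\delta_1-\dot f\Pi .
\]
Now \eqref{eq:skew} gives
\[
0=2\re\langle\dot\delta,\delta\rangle=2(\re\lambda)|\delta_1|^2+\varphi M\varphi^*=2(\re\lambda)|\delta_1|^2+\sigma|\varphi x_0|^2 .
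\]
Since $\re\lambda<0$ and $\varphi x_0\ne0$, we get $\sigma\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:minimal}}\label{app:minimal}

By duality we may take $p=1$. Suppose that $\K$ is not globally optimal. Take $P\succ0$ and a multiplier from Lemmas~\ref{lem:brl} and~\ref{lem:exist}.

We first show that $y$ is not in the row space of $\xi$. If it were, let $I-\Pi$ project onto that space. Then $\Pi$ is a splitting, $\dot\xi\Pi=0$, and $x(I-\Pi)=T\xi$ for some $T$. By \eqref{eq:mult},
\[
\dot x(I-\Pi)x^\T=\dot x\xi^\T T^\T=-x\dot\xi^\T T^\T=-T\xi\dot\xi^\T T^\T
\]
is skew-symmetric. So $M=0$, contrary to Theorem~\ref{thm:sign}.

Next, the rows of $\xi$ are independent. Let $\alpha\xi=0$, and put $t=(\alpha\dot\xi)^\T$. By \eqref{eq:mult}, $\chi t=0$ and $bt=0$, so $t=0$. This says that $\alpha A_\K\xi+\alpha B_\K y=0$. Hence $\alpha B_\K=0$ and $(\alpha A_\K)\xi=0$. Iterating gives $\alpha A_\K^iB_\K=0$ for all $i$, and controllability gives $\alpha=0$.

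Thus $\rank a=q+1$. For any splitting, $x$ is injective on the range of $I-\Pi$, so
\[
q+1\le\rank(I-\Pi)\le n .
\]
This is a contradiction when $q\ge n$.

It remains to treat $m=p=1$ and $q=n-1$. Then $\rank(I-\Pi)=n$, and by duality $\rank\Pi=n$. So $\Sigma_1=x(I-\Pi)x^\T$ and $\Sigma_2=x\Pi x^\T$ are positive definite. By \eqref{eq:hidden} and the independence of the rows of $\xi$, $\rank P_{12}=n-1$. Hence $\rank M\le1$ by \eqref{eq:PM}. Finally, $M=A_2\Sigma_2+\Sigma_2A_2^\T=-A_1\Sigma_1-\Sigma_1A_1^\T$, and so
\[
\tfrac12\tr\big[(\Sigma_1^{-1}+\Sigma_2^{-1})M\big]=\tr(A_2-A_1)=\gamma^{-1}\tr W(S_2-S_1)+\gamma\tr B^\T S_1B\ge0 .
\]
Therefore $M\succeq0$, contrary to Theorem~\ref{thm:sign}. \qed

\subsection{Proof of Theorem~\ref{thm:spurious}}\label{app:spurious}

Both constructions start from a static policy whose closed-loop gain is constant in frequency. Let $Q\succ0$, and suppose that $S\succ0$, $\gamma>0$ and $D$ satisfy
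\begin{equation}\label{eq:flat}
A^\T S+SA+(Q+SWS)/\gamma-\gamma SBB^\T S=0,\qquad DC=-\gamma B^\T S,\qquad \sigma_{\max}(D)=\gamma .
\end{equation}
Then $D$ is stabilizing, with Lyapunov matrix $S$. Assume that the largest singular value of $D$ is simple, and choose unit vectors $v_0,e$ with $Dv_0=\gamma e$. Assume also that $A_1=A+(W/\gamma-\gamma BB^\T)S$ has no imaginary eigenvalue, and put
\[
G(s)=C(sI-A_1)^{-1}B,\qquad y_0(s)=v_0+\gamma G(s)e .
\]

\begin{lemma}\label{lem:flat}
Under these assumptions $J(D)=\gamma$, and the following hold.
\begin{enumerate}
\item Let a stabilizing policy have transfer matrix $D+\Delta(s)$, with $\Delta$ stable and small in $\Hinf$ norm. If
\[
\vartheta(\omega)=\re\big[e^\T\Delta(I-G\Delta)^{-1}y_0\big](j\omega)
\]
is nonnegative at some $\omega\in[0,\infty]$, its cost is at least $\gamma$. If $\vartheta$ is positive somewhere, its cost exceeds $\gamma$.
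\item If $\Delta_0y_0=-e$ for some stable proper real-rational $\Delta_0$, then $J^\star<\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde w=w-W^{1/2}Sx/\gamma$. Completing squares with \eqref{eq:flat} shows that the closed-loop response at any frequency satisfies
\begin{equation}\label{eq:square}
|z|^2-\gamma^2|d|^2=|Dv+\Delta y|^2-\gamma^2|v|^2-\gamma^2|\tilde w|^2 .
\end{equation}
Here $j\omega x=A_1x+B(Dv+\Delta y)+W^{1/2}\tilde w$. So for small $\Delta$, the pair $(v,\tilde w)$ parametrizes the responses, continuously in $\omega\in[0,\infty]$. At $(v_0,0)$ we have $y=(I-G\Delta)^{-1}y_0$, and \eqref{eq:square} is at least $2\gamma\vartheta(\omega)$. This proves 1).

For $\Delta=0$, the form \eqref{eq:square} is negative semidefinite, with kernel spanned by $(v_0,0)$. Thus $J(D)=\gamma$. For $\Delta=t\Delta_0$, its derivative at $t=0$ on this vector is $-2\gamma$. So for small $t>0$ the form is negative definite, uniformly on $[0,\infty]$. A minimal realization of $D+t\Delta_0$ is stabilizing for small $t$, which proves 2).
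\end{proof}

\paragraph{Part 1): the plants.}
By duality we may take $p\ge2$. Let $e_1$ denote a first coordinate vector, and start from
\[
A=\begin{bmatrix}-1/2&-1\\ 1&-1\end{bmatrix},\qquad B=\begin{bmatrix}e_1&0\end{bmatrix},\qquad C=\begin{bmatrix}I_2\\ 0\end{bmatrix},
\]
with all weights equal to the identity. Let $C^\dagger$ be the pseudoinverse, and put $D=-\gamma B^\T SC^\dagger$. Then \eqref{eq:flat} holds with $S=I$ and $\gamma=1$, and $A_1$ has the stable characteristic polynomial $\tau(s)=s^2+s/2+1$.

The Riccati equation therefore defines $S$ locally as a smooth function of $\gamma$ and the data. Its derivative in $\gamma$ solves $A_1^\T S'+S'A_1=2I+BB^\T$, so $S'\prec0$. The derivative of $\sigma_{\max}(B^\T SC^\dagger)$ in $\gamma$ is $S'_{11}\ne0$. By the implicit function theorem, \eqref{eq:flat} has a continuously varying solution for all nearby data.

Since $v_0$ lies in the range of $C$, we have $y_0=Ch$ with $h(s)=C^\dagger v_0+\gamma(sI-A_1)^{-1}Be$. At the initial data, with $e=e_1$ and $v_0=-e_1$,
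\[
h(s)=\frac{1}{\tau(s)}\begin{bmatrix}-(s^2-s/2+1)\\ 1\end{bmatrix}.
\]
The values of $\re h(j\omega)$ at $\omega=0,1,2$ are $(-1;1)$, $(1;0)$ and $(-0.8;-0.3)$. Their combination with weights $3,11,10$ is zero. Hence the following hold on an open set of data, with $\tau=\det(sI-A_1)$:
\begin{enumerate}[(i)]
\item the origin is interior to the convex hull of these three values;
\item the entries $N_1,N_2$ of $N=\tau h$ are coprime, with $\deg N_1=2\ge\deg N_2$;
\item $\tau$ is stable and has no real root.
\end{enumerate}
Fix such data. By (i), we can add three atoms to a small multiple of Lebesgue measure on $[0,2]$ to obtain a positive measure $\mu$ with $\int\re h(j\omega)\,d\mu=0$.

Let $\lambda<0$, and let $\beta\ne0$ be a real row with $\beta h(\lambda)=0$. By (ii), no nonzero polynomial row of degree at most one annihilates $N$. So $N_1$, $N_2$ and $\beta N/(s-\lambda)$ are independent, and they span the polynomials of degree at most two. In particular they span $\tau$, which gives
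\begin{equation}\label{eq:one}
\Big(c+\frac{t\beta}{s-\lambda}\Big)h(s)=1
\end{equation}
for some real row $c$ and scalar $t$. By Lemma~\ref{lem:flat} with $\Delta_0=-e\,(c+t\beta/(s-\lambda))C^\dagger$, the policy $D$ is not globally optimal.

\paragraph{Part 1): the local minima.}
Choose distinct $\lambda_1,\dots,\lambda_q<0$. For each $i$, one linear equation in two unknowns gives a real row $\beta_i\ne0$ with
\[
\int\re\frac{\beta_ih(j\omega)}{j\omega-\lambda_i}\,d\mu=0 .
\]
Then $\beta_ih(\lambda_i)\ne0$, for otherwise integrating \eqref{eq:one} would show that $\mu$ has no mass. Let $\K$ have $D_\K=D$, $C_\K=0$ and $A_\K=\diag(\lambda_i)$, and let $B_\K$ have the rows $\beta_iC^\dagger$. It is stabilizing and has cost $\gamma$. For a real row $\theta=(\theta_0,\theta_1)$ of length $2+q$, put
\[
f_\theta(s)=\big(\theta_0+\theta_1(sI-A_\K)^{-1}B_\K C\big)h(s).
\]
If $\theta\ne0$, then $f_\theta\ne0$, by the residues at the $\lambda_i$ and by (ii). As $f_\theta$ is real, proper and stable, its real part does not vanish identically on $j[0,2]$. That real part has zero integral against $\mu$, so it is positive somewhere. By compactness there is $\kappa>0$ with
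\[
\max_{\omega\in[0,2]}\re f_\theta(j\omega)\ge\kappa|\theta|\qquad\text{for all }\theta .
\]
After reducing $\kappa$, this remains true for all nearby $(A_\K,B_\K)$.

For a policy $\K'$ near $\K$, take $\theta=(e^\T(D_{\K'}-D)C,\ e^\T C_{\K'})$, and form $f_\theta$ with $(A_{\K'},B_{\K'})$. Then $e^\T\Delta y_0=f_\theta$, and $e^\T\Delta G=O(|\theta|)$ uniformly in frequency. Therefore
\[
\vartheta(\omega)=\re f_\theta(j\omega)+O\big(|\theta|\,\|\Delta\|_{\Hinf}\big).
\]
Its maximum is nonnegative when $\K'$ is close enough to $\K$. By Lemma~\ref{lem:flat}, $\K$ is a spurious local minimum.

\paragraph{Part 2).}
Let $\tau_1=(s-0.01)(s+1.03)$ and $\tau_2=(s+0.01)^2$. The difference $\tau_1-\tau_2$ is monic of degree one. So $G=1-\tau_2/\tau_1$ has a minimal realization $(A_1,B,C)$ with $B=C^\T=e_1$. For large $w_0$, put
\[
W=w_0I,\qquad A=A_1+BB^\T-W,\qquad Q=W-A_1-A_1^\T-BB^\T\succ0 .
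\]
Assumption~\ref{ass} holds, and so does \eqref{eq:flat} with $S=I$, $\gamma=1$ and $D=-1$. With $e=1$ we have $y_0=-\tau_2/\tau_1$. The choice $\Delta_0=\tau_1/\tau_2$ in Lemma~\ref{lem:flat} shows that $J^\star<1$.

A policy near $D\oplus(-2qI_q)$ has a small $\Delta$ with at most $q$ poles, all of real part at most $-q$. Suppose that its cost is less than $1$, and put $H=\Delta\tau_2/\tau_1$. By Lemma~\ref{lem:flat}, $\re[H/(1-G\Delta)](j\omega)>0$ on $[0,\infty]$. So $H(j\omega)\ne0$ and $|\arg H(j\omega)|<2\pi/3$ there. Since $H$ is real at $0$ and at $\infty$, its argument is zero at both ends.

On $[0,\infty]$ the argument of $\tau_2/\tau_1$ increases by $\pi$. Hence the stable biproper function $\Delta$ has exactly one zero in the right half-plane, and this zero is real. Now consider the interval $[0,0.1]$. The argument of $\tau_2/\tau_1$ increases by
\[
3\arctan10-\arctan(0.1/1.03)\ge3\pi/2-0.4 .
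\]
The right half-plane zero of $\Delta$ subtracts at most $\pi/2$. Its poles subtract at most $0.1$ in total, and its other zeros subtract nothing. So $\arg H(0.1j)\ge\pi-0.5>2\pi/3$, a contradiction. Thus $D\oplus(-2qI_q)$ is a spurious local minimum.

Finally, $y_0(0)>0>y_0(\infty)$. For each small constant $\Delta\ne0$, $\vartheta$ is therefore positive at $0$ or at $\infty$. So $D$ is a strict local minimum on $\cC_0$. By continuity of the cost in the data, every nearby plant has a local minimum on $\cC_0$ near $D$, with cost near $1$. A fixed dynamic policy of cost less than $1$ shows that this minimum is spurious. \qed

\end{document}
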